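# UNIVERSAL STRONG POINTWISE CONSISTENCY IN REGRESSION: IMPOSSIBILITY FOR RANDOMLY SHIFTED FIXED DESIGNS, AND EXACT CRITERIA FOR TWO CLASSES OF DEPENDENT DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which designs on $[0,1]$ allow every bounded measurable regression function to be estimated with probability one at almost every point. For a fixed design with a uniform random shift no estimator, linear or not, can do this, even without noise. Indeed, every estimator which is consistent for continuous functions diverges almost everywhere for some bounded function. A design with bivariate densities allows such estimation if and only if it almost surely visits each set of positive measure. A stationary Markov design with uniform marginal allows it if and only if it has no nontrivial asymptotically invariant sets. In both positive cases, delta sequence estimators tuned to the law of the design succeed under centered i.i.d. errors with a moment of order greater than one.

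*Key words and phrases*: Nonparametric regression, almost everywhere convergence, strong consistency, delta sequences, strong ergodicity, sweeping out.

## 1. Introduction

Pointwise consistency theorems for fixed design regression concern the continuity points of the regression function. Those for independent random designs hold at almost every point, with no continuity at all. This paper asks whether better estimators could close this gap, and which designs allow the stronger conclusion.

Let $\lambda$ be Lebesgue measure on $J=[0,1]$, let $g$ be an unknown bounded Borel function on $J$, and let

$$Y_i=g(X_i)+Z_i,\qquad i=1,2,\ldots .$$

The errors $Z_i$ are i.i.d. and independent of the design points $X_i$, and

$$EZ_i=0,\qquad E|Z_i|^\alpha<\infty\quad\text{for some }\alpha>1. \tag{1.1}$$

For fixed designs of mesh $O(1/n)$, Isogai (1990) proved under (1.1) that a large class of delta sequence estimators converges with probability one (w.p.1) at each continuity point of $g$.

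A fixed design lies in a countable set, on which a measurable function can be altered at will. A uniform random shift modulo one, as in Cranley and Patterson (1976), removes this trivial obstacle. For good point sets $g$ can then be estimated in $L^1$ w.p.1. We show that a second obstacle remains, which no estimator can overcome.

* Under every randomly shifted fixed design, each estimator that is consistent for continuous functions diverges almost everywhere w.p.1 for some bounded $g$. The same holds for a wider class of designs, which we call coherent (Theorem 3.1 and Corollary 3.1).
* Suppose each pair of design points has a joint density. Then almost everywhere strong consistency for all bounded $g$ is attainable exactly when each set of positive measure is visited w.p.1. Neither stationarity nor mixing is assumed (Theorem 3.2).
* For stationary Markov designs with uniform marginal, it is attainable exactly when the chain is strongly ergodic (Theorem 3.3).

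In the last two cases delta sequence estimators succeed whenever any estimator does. Their weights or smoothing parameters depend on the law of the design. We do not obtain a single criterion covering all designs.

Pointwise results for fixed designs include Priestley and Chao (1972), Gasser and Müller (1979) and Georgiev and Greblicki (1986). Almost everywhere strong consistency for i.i.d. samples goes back to Devroye (1981) and Greblicki *et al.* (1984). Strong pointwise consistency for dependent samples has been obtained under quantitative conditions on the dependence (Irle (1997)) or under a Lipschitz condition (Yakowitz *et al.* (1999)). In integrated loss, Nobel and Adams (2001) recovered measurable functions from ergodic designs, including orbits of deterministic maps, and Hanneke (2021) treated general processes. Theorem 3.1 shows that for such orbits there is no almost everywhere counterpart.

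Earlier negative results are of two kinds. Györfi *et al.* (1998), Adams and Nobel (1998) and Nobel (1999) defeat arbitrary procedures by building an unknown ergodic process against each of them. Rudin (1964), Bourgain (1988), Akcoglu *et al.* (1996) and Karagulyan (2011) prove divergence of linear operators, such as Riemann sums and convolutions with discrete measures. In Theorem 3.1 the design is prescribed and known, the estimator is arbitrary, and there need be no noise. We know of no earlier result of this form.

From the first group we take the device of waiting until the estimator has settled. The category argument follows del Junco and Rosenblatt (1979). Strong ergodicity comes from the theory of group actions; see Schmidt (1980) and Jones and Schmidt (1987), where nearly independent asymptotically invariant sets are used. The modular sums in Lemma 3.2 are related to the parity tests of Benjamini *et al.* (2003).

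Section 2 defines the designs and the estimators. The theorems are proved in Section 3 and applied to particular designs in Section 4.

## 2. Designs and estimators

A *design* is a sequence $X_1,X_2,\ldots$ of $J$-valued random variables on $(\Omega,\mathcal F,P)$, each of which has a density. A triangular array is listed row by row. We write $\mathbb P=P\otimes\lambda$ for the product measure on $\Omega\times J$, and $\langle t\rangle$ for the fractional part of $t$.

DEFINITION 2.1. An *estimator* is a sequence

$$\hat g_n[g](\omega,x)=\Phi_n\big(\omega,x,g(X_1),\ldots,g(X_{k_n})\big),$$

where $k_n$ is a nonrandom integer and $\Phi_n$ is a jointly measurable real function not depending on $g$. It is *weakly consistent* for $g$ if $\hat g_n[g]\to g(x)$ in $\mathbb P$-probability. The design *permits recovery* if some estimator satisfies $\hat g_n[g]\to g(x)$ $\mathbb P$-almost surely for every indicator $g$ of a Borel set.

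The free dependence on $\omega$ accommodates the design points, the errors and any randomization. Thus every statistic of finitely many pairs $(X_i,Y_i)$ is covered, and the negative results hold whatever the errors are.

DEFINITION 2.2. A design is *recurrent* if $P\{X_i\in A\text{ for some }i\}=1$ for each Borel set $A$ with $\lambda(A)>0$. It is *coherent* if there are Borel sets $B_j$ and $p\in(0,1)$ such that, as $j\to\infty$,

$$\lambda(A\cap B_j)\to p\lambda(A)\qquad\text{for each Borel set }A, \tag{2.1}$$

$$P\{1_{B_j}(X_i)\ne 1_{B_j}(X_1)\}\to0\qquad\text{for each }i. \tag{2.2}$$

For a stationary Markov design with uniform marginal, put

$$\Delta(B)=P\{1_B(X_1)\ne1_B(X_2)\}.$$

Such a design is *strongly ergodic* if there are no Borel sets $B_j$ with $\lambda(B_j)\to p\in(0,1)$ and $\Delta(B_j)\to0$.

The positive results use the estimators

$$g_{nm}(x)=\sum_{i=1}^n w_{ni}\,\delta_m(x,X_i)\,Y_i. \tag{2.3}$$

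Here the $w_{ni}$ are nonnegative Borel functions of $X_1,\ldots,X_n$, and the $\delta_m$ are Borel functions on $J\times J$ subject to the following condition.

CONDITION L. For each $x\in(0,1)$,

(i) $\sup_y|\delta_m(x,y)|\le C(x)\,m$ for all $m$;

(ii) $\int_J\delta_m(x,y)g(y)\,dy\to g(x)$ whenever $g$ is bounded and $x$ is a Lebesgue point of $g$.

Part (ii) holds if $\int_J\delta_m(x,y)\,dy\to1$ and $|\delta_m(x,y)|\le r_m^{-1}H((x-y)/r_m)$, where $r_m\to0$ and $H$ is bounded and integrable. To see this, split the integral at $|x-y|=Rr_m$ with $R$ large. Hence all four examples of Isogai (1990) satisfy Condition L.

## 3. Divergence and consistency

Let $V$ be either $[0,1]$ or $\{0,1\}$. Let $\mathcal G_V$ be the set of Borel functions $J\to V$, modulo null sets, with the metric

$$d(f,g)=\lambda\{f\ne g\}.$$

This space is complete, because a sequence with summable successive distances is eventually constant at almost every point.

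Let $\mathcal C_{[0,1]}$ consist of the continuous $f:J\to[0,1]$ with $f(0)=f(1)$, and let $\mathcal C_{\{0,1\}}$ consist of the $\{0,1\}$-valued step functions. By Lusin's theorem and the regularity of $\lambda$, $\mathcal C_V$ is dense in $\mathcal G_V$. Since each $X_i$ has a density, we have for fixed $k$

$$P\{f(X_i)\ne g(X_i)\text{ for some }i\le k\}\to0\qquad\text{as }\ \lambda\{f\ne g\}\to0. \tag{3.1}$$

LEMMA 3.1. *Let the design be coherent. Let $K\ge2$ and $k\ge1$ be integers, let $\eta>0$, and let $\mathcal A$ be a finite family of Borel sets. There is a function $h:J\to[0,K-1]$ such that*

$$P\{h(X_1)=\cdots=h(X_k)\in\mathbb Z\}>1-\eta, \tag{3.2}$$

$$|\lambda(A\cap\{h=a\})-\lambda(A)/K|<\eta\qquad(A\in\mathcal A,\ a=0,\ldots,K-1). \tag{3.3}$$

*It can be taken continuous with $h(0)=h(1)$. Alternatively, it can be taken to be an integer-valued step function.*

PROOF. Let $S_r$ be binomial with parameters $r$ and $p$. Since $|1-p+pz|<1$ for each $K$-th root of unity $z\ne1$, the law of $S_r$ modulo $K$ tends to the uniform law. Fix $r$ so that each residue has probability within $\eta/2$ of $1/K$.

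Let $h$ be the residue of $1_{B_{j_1}}+\cdots+1_{B_{j_r}}$ modulo $K$. Let $j_r\to\infty$, then $j_{r-1}\to\infty$, and so on. By (2.1), the iterated limit of $\lambda(A\cap\{h=a\})$ is $\lambda(A)P\{S_r\equiv a\}$. Choosing $j_1,\ldots,j_r$ successively large therefore gives (3.3), and by (2.2) it also gives (3.2).

Both inequalities are strict. By (3.1) they survive a change of $h$ on a sufficiently small set, and such a change puts $h$ in either of the required forms. □

The next lemma is the main step. It produces a function close to $f$ which, at successive sample sizes, gives the same data as a succession of functions in $\mathcal C_V$. Each of these equals $c$ on a small set, and together the small sets cover most of $J$.

LEMMA 3.2. (Sweeping out) *Let the design be coherent, and let $\hat g_n$ be weakly consistent for every member of $\mathcal C_V$. For all $f\in\mathcal C_V$, $c\in V$, $N\ge1$ and $\varepsilon\in(0,1)$ there is $g\in\mathcal C_V$ with $d(f,g)<\varepsilon$ and*

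$$\mathbb P\{|\hat g_n[g]-c|<\varepsilon\ \text{ for some }n\ge N\}>1-\varepsilon. \tag{3.4}$$

PROOF. Choose integers $K,L$ and a number $\eta>0$ such that

$$1/K<\varepsilon/2,\qquad(1-1/K)^L<\varepsilon/2,\qquad(KL+L+1)\eta<\varepsilon/2.$$

Put $\psi(t)=\max\{0,1-\operatorname{dist}(t,K\mathbb Z)\}$. We shall choose $h_1,n_1,h_2,n_2,\ldots,h_L,n_L$ in this order. The $h_l$ come from Lemma 3.1, in the continuous form if $V=[0,1]$ and in the step form otherwise. Write

$$s_l=h_1+\cdots+h_l,\qquad f_{l,a}=f+(c-f)\,\psi(s_l+a)\quad(a\in\mathbb Z).$$

Then $f_{l,a}$ belongs to $\mathcal C_V$ and depends on $a$ only modulo $K$.

At step $l$, choose $h_l$ so that

$$\lambda\{h_1=a_1,\ldots,h_l=a_l\}>(1-\eta)K^{-l}\qquad(a_1,\ldots,a_l\in\{0,\ldots,K-1\}), \tag{3.5}$$

$$P\{h_l(X_i)=h_l(X_1)\in\mathbb Z\ \text{ for all }i\le\max(1,k_{n_1},\ldots,k_{n_{l-1}})\}>1-\eta. \tag{3.6}$$

Since (3.5) is strict at step $l-1$, this is achieved by applying Lemma 3.1, with a small enough tolerance, to the sets $\{h_1=a_1,\ldots,h_{l-1}=a_{l-1}\}$. For $l=1$ we apply it to $J$. Next use weak consistency to choose $n_l\ge N$ with

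$$\mathbb P\{|\hat g_{n_l}[f_{l,a}]-f_{l,a}(x)|\ge\varepsilon\}<\eta\qquad(a=0,\ldots,K-1). \tag{3.7}$$

Set $g=f_{L,0}$. By (3.5), the law of $(h_1,\ldots,h_L)$ under $\lambda$ dominates $1-\eta$ times the uniform law on $\{0,\ldots,K-1\}^L$. Under that uniform law the $L$ partial sums, taken modulo $K$, are independent and uniform. Now $g=f$ wherever $s_L$ is an integer not divisible by $K$. Hence

$$d(f,g)\le\eta+1/K<\varepsilon.$$

For the same reason, for arbitrary integers $t_1,\ldots,t_L$,

$$\lambda\{x:s_l(x)+t_l\in K\mathbb Z\text{ for some }l\}\ge(1-\eta)\big(1-(1-1/K)^L\big)>1-\eta-\varepsilon/2. \tag{3.8}$$

Let $\Omega_0$ be the intersection of the $L$ events in (3.6). For $\omega\in\Omega_0$ define the integers

$$t_l=\sum_{j=l+1}^Lh_j(X_1).$$

For $i\le k_{n_l}$ we have $s_L(X_i)=s_l(X_i)+t_l$, and so $g(X_i)=f_{l,t_l}(X_i)$. The estimator therefore receives the same input from the two functions:

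$$\hat g_{n_l}[g](\omega,x)=\hat g_{n_l}[f_{l,t_l(\omega)}](\omega,x)\qquad(\omega\in\Omega_0,\ x\in J,\ l\le L).$$

Outside the $KL$ events in (3.7), the right side is within $\varepsilon$ of $f_{l,t_l}(x)$. This value is $c$ when $s_l(x)+t_l\in K\mathbb Z$. Applying (3.8) for each fixed $\omega\in\Omega_0$, we find that the event in (3.4) fails with probability at most

$$L\eta+KL\eta+\eta+\varepsilon/2<\varepsilon.\qquad\square$$

THEOREM 3.1. (Divergence) *Let the design be coherent, and let $\hat g_n$ be weakly consistent for every member of $\mathcal C_V$. Then for all $g$ in a dense $G_\delta$ subset of $\mathcal G_V$ the following holds w.p.1: for almost every $x$, every point of $V$ is a limit point of the sequence $\hat g_n[g](x)$.*

*In particular, a coherent design does not permit recovery.*

PROOF. Let $O(c,N,\varepsilon)$ be the set of $g\in\mathcal G_V$ satisfying (3.4). It is dense by Lemma 3.2. If (3.4) holds, then it holds with $n$ restricted to some finite range. So by (3.1) the set is also open.

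Intersect these sets over rational $c\in V$, all $N$, and $\varepsilon=1/2,1/3,\ldots$. By Baire's theorem the intersection is a dense $G_\delta$. Let $g$ belong to it. The event in (3.4) grows with $\varepsilon$, so its probability exceeds $1-\varepsilon'$ for every smaller $\varepsilon'$ in our list, and therefore equals one. Thus, $\mathbb P$-almost surely, every rational $c\in V$ is a limit point. The set of limit points is closed, and Fubini's theorem gives the first assertion.

An estimator which converged $\mathbb P$-almost surely to $g$ for all indicators $g$ would be weakly consistent on $\mathcal C_{\{0,1\}}$. This contradicts the first assertion. □

COROLLARY 3.1. (Fixed designs) *Let $x_{ni}$, $1\le i\le n$, be any nonrandom points of $J$, and let $U$ be uniform on $J$.*

(a) *The design $\langle x_{ni}+U\rangle$ is coherent.*

(b) *Let $\hat g_n$ be a Borel function of $x$ and of the responses at $x_{n1},\ldots,x_{nn}$, weakly consistent for every continuous regression function $J\to[0,1]$. Then there is a Borel function $g:J\to[0,1]$ with the following property. For almost every $u$, if the regression function is $g_u(x)=g(\langle x+u\rangle)$, then w.p.1 the limit points of $\hat g_n(x)$ include all of $[0,1]$ for almost every $x$.*

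PROOF. (a) List the points as $\xi_1,\xi_2,\ldots$. By Dirichlet's approximation theorem there are integers $q_j\ge j$ such that $q_j(\xi_i-\xi_1)$ is within $1/j$ of an integer for all $i\le j$. Put $B_j=\{x:\langle q_jx\rangle<1/2\}$. Then (2.1) holds with $p=1/2$, first for intervals and then by approximation for all $A$. For $j\ge i$ the probability in (2.2) is at most $2/j$.

(b) Take $U$ independent of the errors. The formula $\tilde g_n[g](y)=\hat g_n[g_U](\langle y-U\rangle)$ defines an estimator for the design in (a). If $f\in\mathcal C_{[0,1]}$, then every $f_u$ is continuous, so $\tilde g_n$ is weakly consistent for $f$ by bounded convergence. Apply Theorem 3.1 and Fubini's theorem. □

The following lemma supplies the necessary conditions in the two criteria.

LEMMA 3.3. (a) *A design which permits recovery is recurrent.*

(b) *A recurrent design is coherent if (2.2) holds for some sets with $\lambda(B_j)\to p\in(0,1)$.*

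PROOF. (a) Let $\lambda(A)>0$. On the event that the design misses $A$ we have $\hat g_n[1_A]=\hat g_n[0]$ for all $n$. For $x\in A$ the required limits are $1$ and $0$, so this event must be null.

(b) Passing to a subsequence, let $1_{B_j}\to\phi$ weakly in $L^2$. By Mazur's lemma there are convex combinations $\phi_j$ of $\{1_{B_s}:s\ge j\}$ which tend to $\phi$ almost everywhere. By (2.2), $E|\phi_j(X_i)-\phi_j(X_1)|\to0$. Since the $X_i$ have densities, it follows that $\phi(X_i)=\phi(X_1)$ w.p.1 for all $i$.

If $\phi$ were not constant, then for some $t$ both $\{\phi<t\}$ and $\{\phi>t\}$ would have positive measure. A recurrent design would visit both, which is impossible. Hence $\phi=p$ almost everywhere, and this is (2.1). □

We turn to sufficient conditions. A *rule* is a random functional

$$Qf=\sum_{i=1}^kw_if(X_i),$$

where $k$ is nonrandom and the $w_i$ are nonnegative Borel functions of $X_1,\ldots,X_k$ with sum at most one. It is an *$\varepsilon$-rule* if all $w_i\le\varepsilon$ and $E|Qf-\int f|\le\varepsilon$ for every Borel $f$ with $|f|\le1$.

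We may assume $\alpha\le2$ in (1.1). The inequality of von Bahr and Esseen (1965) then states that

$$E\Big|\sum a_iZ_i\Big|^\alpha\le2E|Z_1|^\alpha\sum|a_i|^\alpha$$

for constants $a_i$. For an $\varepsilon$-rule with $\varepsilon\le1$ we have $\sum w_i^\alpha\le\varepsilon^{\alpha-1}$. Conditioning on the design and using Condition L(i), we obtain

$$E\Big|\sum_{i=1}^kw_i\delta_m(x,X_i)Y_i-\int_J\delta_m(x,y)g(y)\,dy\Big|\le C_1m\,\varepsilon^{1-1/\alpha}. \tag{3.9}$$

Here and below, $C_1,C_2,\ldots$ depend only on $C(x)$, $\sup|g|$, $\alpha$ and the error law.

LEMMA 3.4. *Let the design be recurrent, and let $(X_i,X_j)$ have a density on $J\times J$ whenever $i\ne j$. Then an $\varepsilon$-rule exists for every $\varepsilon>0$.*

PROOF. Fix $\eta\in(0,1)$ and an integer $l$ with $2^{-l}\le\eta^2$. Divide $J$ into $2^l$ equal cells, and let $\Pi_l$ be the operator which averages over these cells.

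Consider the rules with $Q1_I\le2^{-l}$ for every cell $I$. They form a convex set. For each of them the measure $A\mapsto EQ1_A$ has a density $q$. We claim that the constant $1$ lies in the $L^1$ closure of these densities.

If not, the Hahn–Banach theorem gives a bounded Borel $f$ with $\sup_QEQf<\int f$. For each cell $I$, the set $A_I=\{x\in I:f(x)\ge\Pi_lf(x)\}$ has positive measure. Give weight $2^{-l}$ to the first of $X_1,\ldots,X_k$ that falls in $A_I$, if there is one. By recurrence, the probability that all the $A_I$ are visited tends to one as $k\to\infty$. On that event $Qf\ge\int f$. Since $Qf$ is bounded, this is a contradiction.

Choose such a rule with $\|q-1\|_1\le\eta$. Its weights are at most $2^{-l}$. The finite measure

$$D\mapsto\sum_{i\ne j}E\big[w_iw_j1_D(X_i,X_j)\big]$$

on $J\times J$ has a density $v$. Choose $l'>l$ so that $v$ is within $\eta^2$, in $L^1$, of a function constant on the dyadic squares of side $2^{-l'}$.

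For $|f|\le1$ put

$$f_1=\Pi_lf,\qquad f_2=\Pi_{l'}f-\Pi_lf,\qquad f_3=f-\Pi_{l'}f.$$

Then $\int f_1=\int f$ and $|f_2|,|f_3|\le2$. We have

$$E\Big|Qf_1-\int f\Big|\le E\sum_I(2^{-l}-Q1_I)=\int(1-q)\le\eta,$$

$$E|Qf_2|\le\int|f_2|\,q\le\|f_2\|_2+2\eta.$$

Since $f_3$ has integral zero on every cell of level $l'$,

$$E(Qf_3)^2\le4E\sum_iw_i^2+\iint v(x,y)f_3(x)f_3(y)\,dx\,dy\le4\cdot2^{-l}+4\eta^2\le8\eta^2.$$

Consequently

$$E\Big|Qf-\int f\Big|\le6\eta+\|\Pi_{l'}f-\Pi_lf\|_2. \tag{3.10}$$

Repeat the construction starting from $l'$, and continue until there are $r$ rules, with levels $l_0<l_1<\cdots<l_r$. The functions $\Pi_{l_s}f-\Pi_{l_{s-1}}f$ are orthogonal, so their norms add up to at most $\sqrt r$. By (3.10), the average of the $r$ rules has error at most $6\eta+r^{-1/2}$. Its weights are at most $\eta^2$. Take $\eta$ small and $r$ large. □

THEOREM 3.2. (Designs with bivariate densities) *Suppose $(X_i,X_j)$ has a density whenever $i\ne j$. The following are equivalent.*

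(a) *The design permits recovery.*

(b) *The design is recurrent.*

(c) *There are weights $w_{ni}$ and integers $m(n)\to\infty$, depending only on the law of the design, with the following property. Under Condition L and (1.1), for every bounded Borel $g$,*

$$g_{nm(n)}(x)\to g(x)\quad\textit{w.p.1}$$

*at each Lebesgue point $x\in(0,1)$ of $g$.*

PROOF. Lemma 3.3 shows that (a) implies (b). Almost every point is a Lebesgue point, so (c) implies (a).

Assume (b). By Lemma 3.4, for each $m$ there is a $2^{-m}$-rule based on the first $N_m$ points. We may take $N_m$ strictly increasing. For $N_m\le n<N_{m+1}$ put $m(n)=m$ and use the weights of this rule, completed by zeros. The bounds (3.9) with $\varepsilon=2^{-m}$ are summable in $m$, so the differences in (3.9) tend to zero w.p.1. Condition L(ii) now gives (c). □

LEMMA 3.5. *Let the design be a strongly ergodic stationary Markov chain with uniform marginal. For each $\varepsilon>0$, the mean $k^{-1}\sum_{i\le k}f(X_i)$ is an $\varepsilon$-rule for all large $k$.*

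PROOF. By strong ergodicity, for each $\eta>0$ there is $M_\eta<\infty$ such that

$$\lambda(B)(1-\lambda(B))\le\eta+M_\eta\Delta(B)\qquad\text{for all Borel }B. \tag{3.11}$$

Let $T$ be the transition operator. For $|f|\le1$ put $u=s^{-1}\sum_{j=0}^{s-1}T^jf$. Then $|u|\le1$, $\int u=\int f$ and $|u-Tu|\le2/s$. Hence

$$E(u(X_1)-u(X_2))^2=2\int u\,(u-Tu)\le4/s.$$

Apply (3.11) to $B=\{u>t\}$ and integrate over $t\in[-1,1]$. This gives

$$\Big\|u-\int f\Big\|_1\le\iint|u(x)-u(y)|\,dx\,dy\le4\eta+2M_\eta E|u(X_1)-u(X_2)|\le4\eta+4M_\eta s^{-1/2}.$$

Thus the supremum $\beta_s$ of the left side over $|f|\le1$ tends to zero. With $f_0=f-\int f$, the Markov property gives

$$E\Big(\sum_{i=1}^kf_0(X_i)\Big)^2\le2\sum_{s=1}^k\int f_0\sum_{j=0}^{s-1}T^jf_0\le4\sum_{s=1}^ks\beta_s=o(k^2),$$

uniformly in $f$. □

THEOREM 3.3. (Markov designs) *Let the design be a stationary Markov chain with uniform marginal. The following are equivalent.*

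(a) *The design permits recovery.*

(b) *The design is strongly ergodic.*

(c) *There is a sequence $m_0(n)\to\infty$, depending only on the law of the design, with the following property. Let $m(n)\to\infty$ with $m(n)\le m_0(n)$ for large $n$. Under Condition L and (1.1), for every bounded Borel $g$,*

$$\frac1n\sum_{i=1}^n\delta_{m(n)}(x,X_i)Y_i\to g(x)\quad\textit{w.p.1}$$

*at each Lebesgue point $x\in(0,1)$ of $g$.*

*If the chain is ergodic but not strongly ergodic, then it is coherent and Theorem 3.1 applies.*

PROOF. By stationarity, the probability in (2.2) is at most $(i-1)\Delta(B_j)$. So by Lemma 3.3(b), a recurrent chain which is not strongly ergodic is coherent. An ergodic chain is recurrent, which proves the last assertion. Together with Lemma 3.3(a) and Theorem 3.1, the same observation shows that (a) implies (b). As before, (c) implies (a).

Assume (b). By Lemma 3.5 there are increasing integers $K_m$ such that the mean over the first $K_m$ points is a $2^{-m}$-rule. Put $N_m=2^mK_m$, and for $n\ge N_1$ let $m_0(n)=\max\{m:N_m\le n\}$.

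For fixed $m$ and $x$, the variables

$$W_i=\delta_m(x,X_i)Y_i-\int_J\delta_m(x,y)g(y)\,dy$$

form a stationary sequence. Let $\bar W_b$ and $R_b$ be the means of $W_i$ and of $|W_i|$ over the $b$-th block of $K_m$ consecutive indices. For $bK_m\le n<(b+1)K_m$,

$$\Big|\frac1n\sum_{i=1}^nW_i\Big|\le\frac1b\sum_{s=1}^b|\bar W_s|+\frac{R_{b+1}}b. \tag{3.12}$$

The maximal ergodic inequality and (3.9) give

$$P\Big\{\sup_{b\ge1}\frac1b\sum_{s=1}^b|\bar W_s|>\frac1m\Big\}\le mE|\bar W_1|\le C_1m^22^{-m(1-1/\alpha)}.$$

Also $ER_b^\alpha\le E|W_1|^\alpha\le C_2m^\alpha$, so that

$$\sum_{b\ge2^m}P\{R_{b+1}>b/m\}\le C_3m^{2\alpha}2^{-m(\alpha-1)}.$$

Both bounds are summable in $m$. By the Borel–Cantelli lemma, w.p.1 the left side of (3.12) is at most $2/m$ for all large $m$ and all $n\ge N_m$. Since $n\ge N_{m(n)}$ for large $n$, Condition L(ii) gives (c). □

## 4. Examples

Throughout, $U$ is uniform on $J$.

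(1) Shifted point sets: By Corollary 3.1, no shifted grid or low-discrepancy sequence permits recovery, however evenly it is spread. This does not prevent strong consistency in $L^1$.

To see this, take $X_i=\langle U+i\theta\rangle$ with $\theta$ irrational, and no errors. The discrepancy $D_n$ over arcs is nonrandom and tends to zero. Let $g_n[g]$ be the histogram estimator (2.3) with $w_{ni}=1/n$ and $m(n)$ equal cells, where $m(n)\to\infty$ and $m(n)D_n\to0$. For continuous $f$, $g_n[f]\to f$ uniformly. Moreover, by the ergodic theorem,

$$\|g_n[g]-g_n[f]\|_1\le\frac1n\sum_{i=1}^n|g-f|(X_i)\to\|g-f\|_1\quad\text{w.p.1}.$$

Hence $g_n[g]\to g$ in $L^1$ w.p.1 for every bounded $g$. Yet no estimator converges to $g$ almost everywhere w.p.1 for all such $g$.

(2) Deterministic dynamics and autoregression: Let $X_1=U$ and $X_{i+1}=\tau(X_i)$, where $\tau$ preserves $\lambda$ and is ergodic.

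Take a set $A$ of small positive measure and put $r(x)=\min\{k\ge0:\tau^kx\in A\}$. Each level set of $r$ has measure at most $\lambda(A)$. So for some $k$ the set $B=\{r\le k\}$ has measure within $\lambda(A)$ of $1/2$. Since $1_B(x)=1_B(\tau x)$ outside $A\cup\{r=k+1\}$, we have $\Delta(B)\le2\lambda(A)$. By Theorem 3.3, every such design is coherent, however chaotic $\tau$ may be.

Time reversal does not change $\Delta$. The conclusion therefore also holds for the stationary autoregression $X_{i+1}=(X_i+e_i)/2$ with independent fair bits $e_i$, which is the reversal of the doubling map.

(3) Random walks: Let $X_1=U$ and $X_{i+1}=\langle X_i+\xi_i\rangle$, with i.i.d. steps $\xi_i$ independent of $U$. This design permits recovery if and only if

$$\gamma=\inf_{k\ge1}E(1-\cos2\pi k\xi_1)>0.$$

Indeed, Parseval's identity gives $\Delta(B)\ge2\gamma\lambda(B)(1-\lambda(B))$. Conversely, the set $B=\{x:\langle kx\rangle<1/2\}$ has $\Delta(B)=2E\operatorname{dist}(k\xi_1,\mathbb Z)$, which can be made arbitrarily small when $\gamma=0$. In particular every discrete step law fails, and every step law with an absolutely continuous component succeeds.

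(4) Bivariate densities: Let $X_i=\langle U+iU'\rangle$, with $U'$ uniform and independent of $U$. The points are pairwise independent, so the design is recurrent by Chebyshev's inequality and Theorem 3.2 applies. Thus choosing the step in (1) at random restores recovery, although each fixed step fails.

Theorem 3.2 also applies to every stationary ergodic design with bivariate densities and a positive marginal density, with no restriction on the rate at which dependence decays.

(5) Digital shifts: Let the $l$-th binary digit of $X_i$ be

$$U_l+b_l(i-1)+\zeta_{il}\pmod 2.$$

Here $U_l$ is the $l$-th digit of $U$, $b_l(i)$ is the coefficient of $2^{l-1}$ in the binary expansion of $i$, and the $\zeta_{il}$ are independent bits, independent of $U$, with mean $\kappa\in[0,1/2)$. Let $B_l$ be the set where the $l$-th digit is one. Then (2.1) holds, and for $i\ge2$ the probability in (2.2) tends to $2\kappa(1-\kappa)$.

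For $\kappa=0$ this is the digitally shifted van der Corput sequence, which is therefore coherent. We show that the design permits recovery for every $\kappa>0$. Thus the limit zero in (2.2) cannot be replaced by a small positive bound.

For $4^j\le n<4^{j+1}$ use the estimator

$$2^{-j}\sum_{i\le4^j}Y_i\,1\{X_i\in I_j(x)\},$$

where $I_j(x)$ is the dyadic cell of level $j$ containing $x$. Its error part has $\alpha$-th moment $O(2^{-j(\alpha-1)})$. Given $U$, the remaining part has variance $O(2^{-j})$. So it suffices to prove that its conditional mean $G_j$ tends to $g(x)$ $\mathbb P$-almost surely.

Let $r_l=1-2\cdot1_{B_l}$, let $r_S=\prod_{l\in S}r_l$, and let $g=\sum_Sc_Sr_S$ be the Walsh expansion. With $\rho=1-2\kappa$,

$$G_j=\sum_{S\cap(j,2j]=\emptyset}c_S\,\rho^{|S\cap(2j,\infty)|}\,r_{S\cap[1,j]}(x)\,r_{S\cap(2j,\infty)}(U).$$

The terms are orthogonal in $L^2(\mathbb P)$, and $G_j\to g$ in $L^2(\mathbb P)$.

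We use a forward and backward decomposition, in the manner of Lyons and Zheng (1988). Let $G_j'$ consist of the terms with $S\cap(j,2j+2]=\emptyset$.

* The difference $G_{j+1}-G_j'$ involves only sets containing $j+1$. These are martingale differences in the digits of $x$, given $U$.
* The difference $G_j-G_j'$ involves only sets meeting $\{2j+1,2j+2\}$. These are reversed martingale differences in the digits of $U$, given $x$.

In either sequence, a fixed set $S$ carries a different power of $\rho$ each time it occurs. Hence in either sequence the squared norms add up to at most $\|g\|_2^2/(1-\rho^2)$. By Doob's inequality both series converge almost surely, and so does $G_j$.

*Remark.* In example (5) with $\kappa>0$ there is no $\varepsilon$-rule for small $\varepsilon$. For each $i$ the variables $(-1)^{\zeta_{il}}-\rho$, $l\ge1$, are bounded and orthogonal. Hence every rule satisfies $E[r_l(U)\,Qr_l]\to\rho\,EQ1$ as $l\to\infty$, and an $\varepsilon$-rule would give $\rho(1-\varepsilon)\le\varepsilon$. Outside the classes of Theorems 3.2 and 3.3, recovery is therefore possible without uniformly accurate rules.

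## REFERENCES

Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes, *Ann. Probab.*, **26**, 794–804.

Akcoglu, M., Bellow, A., Jones, R. L., Losert, V., Reinhold-Larsson, K. and Wierdl, M. (1996). The strong sweeping out property for lacunary sequences, Riemann sums, convolution powers, and related matters, *Ergodic Theory Dynam. Systems*, **16**, 207–253.

Benjamini, I., Häggström, O., Peres, Y. and Steif, J. E. (2003). Which properties of a random sequence are dynamically sensitive?, *Ann. Probab.*, **31**, 1–34.

Bourgain, J. (1988). Almost sure convergence and bounded entropy, *Israel J. Math.*, **63**, 79–97.

Cranley, R. and Patterson, T. N. L. (1976). Randomization of number theoretic methods for multiple integration, *SIAM J. Numer. Anal.*, **13**, 904–914.

del Junco, A. and Rosenblatt, J. (1979). Counterexamples in ergodic theory and number theory, *Math. Ann.*, **245**, 185–197.

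Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates, *Ann. Statist.*, **9**, 1310–1319.

Gasser, T. and Müller, H. G. (1979). Kernel estimation of regression functions, *Smoothing Techniques for Curve Estimation*, Lecture Notes in Math., **757**, Springer, Berlin.

Georgiev, A. A. and Greblicki, W. (1986). Nonparametric function recovering from noisy observations, *J. Statist. Plann. Inference*, **13**, 1–14.

Greblicki, W., Krzyżak, A. and Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate, *Ann. Statist.*, **12**, 1570–1575.

Györfi, L., Morvai, G. and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series, *IEEE Trans. Inform. Theory*, **44**, 886–892.

Hanneke, S. (2021). Learning whenever learning is possible: Universal learning under general stochastic processes, *J. Mach. Learn. Res.*, **22**, paper 130.

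Irle, A. (1997). On consistency in nonparametric estimation under mixing conditions, *J. Multivariate Anal.*, **60**, 123–147.

Isogai, E. (1990). Nonparametric estimation of a regression function by delta sequences, *Ann. Inst. Statist. Math.*, **42**, 699–708.

Jones, V. F. R. and Schmidt, K. (1987). Asymptotically invariant sequences and approximate finiteness, *Amer. J. Math.*, **109**, 91–114.

Karagulyan, G. A. (2011). On the sweeping out property for convolution operators of discrete measures, *Proc. Amer. Math. Soc.*, **139**, 2543–2552.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque*, **157–158**, 249–271.

Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes, *Ann. Statist.*, **27**, 262–273.

Nobel, A. B. and Adams, T. M. (2001). Estimating a function from ergodic samples with additive noise, *IEEE Trans. Inform. Theory*, **47**, 2895–2902.

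Priestley, M. B. and Chao, M. T. (1972). Nonparametric function fitting, *J. Roy. Statist. Soc. Ser. B*, **34**, 385–392.

Rudin, W. (1964). An arithmetic property of Riemann sums, *Proc. Amer. Math. Soc.*, **15**, 321–324.

Schmidt, K. (1980). Asymptotically invariant sequences and an action of $SL(2,\mathbb Z)$ on the 2-sphere, *Israel J. Math.*, **37**, 193–208.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.*, **36**, 299–303.

Yakowitz, S., Györfi, L., Kieffer, J. and Morvai, G. (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences, *J. Multivariate Anal.*, **71**, 24–41.
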